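# OPTIMAL RATES FOR SELECTING A SOLUTION OF SPLIT MONOTONE VARIATIONAL INCLUSIONS UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

*We determine how fast an algorithm can approach a solution that depends only on the solution set, such as the minimum norm solution or a viscosity solution. The space is $\ell^2$, the solution set lies within distance $R$ of the origin, and a possibly randomized algorithm evaluates fixed maps in $N$ rounds. The worst-case error is minimized over all algorithms and all selection rules. For a nonexpansive retraction onto the solution set, the optimal error is exactly $R/\sqrt{N+1}$. For a resolvent satisfying a linear error bound with constant $\kappa>1$, it is asymptotic to $R\sqrt{(\kappa-1)/N}$. Halpern iterations attain both values. For split monotone variational inclusions with any concave error bound that dominates a fixed linear one, the proximal algorithm of Zhao, Yao and Yao, with explicit parameters, is optimal up to an absolute constant.*

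**Keywords:** split monotone variational inclusion, minimum norm solution, Halpern iteration, error bound, oracle complexity.

**MSC2020:** 47H05, 47H09, 47J25, 68Q25.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$ and a bounded linear map $G:H_1\to H_2$. For $i=1,2$, suppose that $A_i:H_i\to H_i$ is $\alpha_i$-inverse strongly monotone and that $B_i:H_i\to2^{H_i}$ is maximal monotone. Moudafi's split monotone variational inclusion [17] asks for $x\in H_1$ with

$$0\in(A_1+B_1)x\quad\text{and}\quad 0\in(A_2+B_2)Gx. \tag{1}$$

In terms of the maps $T_i=J^{B_i}_{\mu_i}(I-\mu_iA_i)$, where $J^B_\mu=(I+\mu B)^{-1}$, its solution set is $\Gamma=Fix(T_1)\cap G^{-1}(Fix(T_2))$.

Three special cases will be relevant.

(i) With $A_1=A_2=0$, (1) is the split common null point problem [6].

(ii) If $B_1,B_2$ are normal cones, (1) is the split variational inequality [9]. Cases (i) and (ii) together give the split feasibility problem [8].

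(iii) If $G=0$ and $B_2=0$ in (i), one seeks a fixed point of a single resolvent.

The basic iteration for (1) is

$$x^{k+1}=T_1\big(x^k+\tau G^*(T_2-I)Gx^k\big). \tag{2}$$

It converges weakly for suitable step sizes. Under an error bound, iterations of this type converge strongly with a rate, which is linear if the bound is linear [3, 5, 14]. The limit, however, depends in general on the operators and not only on $\Gamma$. Zhao, Yao and Yao [25] added an anchor in the manner of Halpern [11] and Wittmann [23]:

$$y^k=x^k+\tau G^*(T_2-I)Gx^k,\qquad x^{k+1}=T_1\big(\gamma\alpha^kf(x^k)+(I-\alpha^kF)y^k\big). \tag{3}$$

Here $f$ is a contraction and $F$ is strongly positive. They proved strong convergence to a point which, for given $\gamma,f,F$, depends on $\Gamma$ alone. For $f=0$ and $F=I$ it is the minimum norm solution.

Without regularity assumptions, such theorems admit no uniform rate. See [20], the related obstruction for bilevel optimization in [24], and the rates of metastability in [10, 15]. The *residual* of Halpern's iteration is well understood. Its exact worst-case rate was found in [13, 16], and Park and Ryu [22] proved that no deterministic method improves it; see also [12]. A small residual does not tell which solution is being approached.

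The question is therefore whether, under an error bound, some other algorithm or some other choice of limit can combine the speed of (2) with a limit determined by $\Gamma$. We show that this is impossible, and we find the best possible speed.

Assume that the solution set lies within distance $R$ of the origin. Let $\mathcal E_N$ be the smallest worst-case error after $N$ rounds of evaluations in $\ell^2$, over all randomized methods and all rules that select a point from the solution set. An error bound with modulus $\omega$ says that the distance to the solution set is at most $\omega(\text{residual})$ on the ball of radius $2R$. Our results are the following.

* For (1) and every concave modulus with $\omega(r)\ge48r$, scheme (3) with fixed explicit parameters is optimal up to an absolute constant (Theorem 3.1). For $\omega(r)=\kappa r$ the optimal order is $R\min\{1,\kappa/\sqrt N\}$.
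* For one resolvent and the same moduli, the optimal order is $\min\{R,\sqrt{R\,\omega(R/N)}\}$ (Theorem 3.2).
* For one resolvent and $\omega(r)=\kappa r$ with any $\kappa>1$, we have $\mathcal E_N\sim R\sqrt{(\kappa-1)/N}$ (Theorem 3.3).
* For a nonexpansive retraction, where every evaluation already returns an exact solution, $\mathcal E_N=R/\sqrt{N+1}$ for all $N\ge1$ (Theorem 3.4).
* For the minimum norm rule and a linear error bound, a single resolvent, chosen according to the method, gives the lower bound for all $N$ at once (Theorem 3.5).

The upper bounds start from the usual recursion for anchored iterations. The main contributions are the lower bounds and the matching constants. The closest earlier work known to us is [22], together with Pang's sublinear rates [21] for Haugazeau-type methods that visit linearly regular constraints through subgradient projections. Reproducibility of the output under inexact oracles, a related requirement, is studied in [1].

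Our hard sets come from the maximum of coordinates used by Nemirovsky and Yudin [19], and hiding directions by a random rotation is standard [7, 18]. Two further ingredients are needed here. A running maximum produces a firmly nonexpansive operator that satisfies an error bound and still discloses only one constraint per round. Random offsets then allow many such operators to share exactly the same solution set.

## 2. Preliminaries

We write $proj_C$ for the metric projection onto a closed convex set $C$. When two points $x,x'$ are compared, $\Delta x=x-x'$ and $\Delta g=g(x)-g(x')$.

An operator $T$ on a Hilbert space $H$ is *firmly nonexpansive* if $\|\Delta T\|^2\le\langle\Delta T,\Delta x\rangle$, that is, if it is $1$-inverse strongly monotone. Each of the following is equivalent to this [2]:

* $I-T$ is firmly nonexpansive;
* $2T-I$ is nonexpansive;
* $T$ is the resolvent of a maximal monotone operator.

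A *nonexpansive retraction* is a nonexpansive map $S:H\to H$ with $S(H)=Fix(S)$.

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The ratio $\omega(r)/r$ is nonincreasing, and so

$$\omega(t)\min\{1,r/t\}\le\omega(r)\le\omega(t)(1+r/t),\qquad r\ge0,\ t>0. \tag{4}$$

**Definition 2.1.** A *selection* is any map $\Psi$ that assigns a point $\Psi(C)\in C$ to each nonempty closed convex set $C\subset\ell^2$. No regularity of $\Psi$ is assumed.

A *method with $N$ rounds* chooses $p$ query points in each round, where $p$ is an arbitrary fixed integer. It receives the values of the unknown maps at these points, and after round $N$ it returns a point $\hat x$. Queries and output are arbitrary measurable functions of a random seed and the earlier answers.

For a class $\mathcal P$ of problems in $\ell^2$, with solution sets $\Gamma_P$, put

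$$\mathcal E_N(\mathcal P)=\inf_{\Psi}\ \inf_{\text{methods with }N\text{ rounds}}\ \sup_{P\in\mathcal P}\ \mathbb E\,\|\hat x-\Psi(\Gamma_P)\|.$$

**Lemma 2.1.** *Let $C$ be nonempty, closed and convex, let $x^*=proj_C(0)$, and let $z=(1-\alpha)y$ with $\alpha\in[0,1]$. Then*

$$\|z-x^*\|^2\le(1-\alpha)^2\|y-x^*\|^2+2\alpha\|x^*\|\operatorname{dist}(z,C)-\alpha^2\|x^*\|^2 .$$

*If $\|y-x^*\|\le\|x^*\|$, then $\|z-x^*\|\le\|x^*\|$.*

*Proof.* Square the identity $(1-\alpha)(y-x^*)=z-x^*+\alpha x^*$ and use $\langle x^*,x^*-proj_Cz\rangle\le0$. The last claim follows from the convexity of the norm. □

**Lemma 2.2** ([16])**.** *Let $S$ be nonexpansive with a fixed point $x^*$. If $x^0=0$ and $x^k=\frac k{k+1}Sx^{k-1}$, then $\|x^k-Sx^k\|\le2\|x^*\|/(k+1)$ for all $k\ge0$.*

The remaining lemmas prepare the lower bounds. Fix $\nu>0$. To a bounded real sequence $s=(s_j)_{j\ge1}$, finite or infinite, attach

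$$\varphi=\max\{0,\sup_js_j\},\qquad m_0=\frac{\nu-1}{\nu+1}\varphi,\qquad m_j=\max\{m_{j-1},s_j\},\qquad \ell_j=\frac{m_j-m_{j-1}}2,\qquad \Sigma=\sum_j\ell_j. \tag{5}$$

**Lemma 2.3.** *We have $\ell_j\ge0$ and $\Sigma=\varphi/(1+\nu)$. Any two sequences of the same length satisfy*

$$\sum_j\Delta\ell_j\,\Delta s_j\ge\sum_j(\Delta\ell_j)^2+\nu(\Delta\Sigma)^2. \tag{6}$$

*If $s_j\le\max\{0,s_k\}$ for all $j>k$, then $\ell_j=0$ for $j>k$, and $\ell_1,\dots,\ell_k$ are the numbers attached to $(s_1,\dots,s_k)$.*

*Proof.* The numbers $m_j$ increase from $m_0$ to $\varphi$, which gives the formula for $\Sigma$. Since $m_j\ge s_j$ and $\ell_j(m_j-s_j)=0$,

$$\Delta\ell_j(\Delta s_j-\Delta m_j)=\ell_j(m'_j-s'_j)+\ell'_j(m_j-s_j)\ge0 .$$

Moreover,

$$\Delta\ell_j\,\Delta m_j=(\Delta\ell_j)^2+\tfrac14\big((\Delta m_j)^2-(\Delta m_{j-1})^2\big).$$

The last term sums to $\nu(\Delta\varphi)^2/(1+\nu)^2=\nu(\Delta\Sigma)^2$, proving (6).

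Under the final hypothesis, the truncated sequence has the same $\varphi$, and hence the same $m_0,\dots,m_k$. In particular $m_k=\varphi$, so the later increments vanish. □

We next describe a polyhedron with many symmetries. Fix $\sigma>0$, $\eta\in(0,1/2]$ and integers $N,M\ge1$, $N_0\ge0$. Put $L=N_0+N$ and $n=ML$. Let $E$ be a Euclidean space with orthonormal basis $e_*,e_0,e_1,\dots,e_n$. For $\xi=(\xi_1,\dots,\xi_L)$ with $\xi_j\in[0,\eta^j]$, set

$$b_j=\sigma-2\eta+\xi_1+\dots+\xi_j\quad(1\le j\le L),\qquad b_{j+L}=b_j .$$

Thus $\sigma-2\eta\le b_j\le\sigma$. For $1\le j\le n$ define

$$a_j=e_j-\sigma e_0,\qquad s_j(x)=\langle a_j,x\rangle+b_j,\qquad Z=\{x\in E:\ s_j(x)\le0\text{ for all }j\}.$$

Then $e_0\in Z$, and adding $te_0$ to $x$ lowers every $s_j(x)$ by $\sigma t$. The set $Z$ is invariant under exchanges of the $M$ consecutive blocks of $L$ vectors among $e_1,\dots,e_n$.

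Let $E_k=\operatorname{span}\{e_*,a_1,\dots,a_k\}$, and let $P_k$ be the orthogonal projection onto $E_k$. For $N_0<k\le L$, call $x$ *$k$-generic* if

$$\|x-P_{k-1}x\|\le\eta^{k+1}\quad\text{and}\quad|s_k(x)|\ge\eta^{k+1/2}. \tag{7}$$

An operator $A:E\to E$, given for every $\xi$, is *sequential* if for each such $k$ there is a Borel map $\Phi_k:E_k\times\mathbb R^k\to E_k$ with

$$Ax=\Phi_k(P_kx,\xi_1,\dots,\xi_k)\quad\text{for all }\xi\text{ and all }k\text{-generic }x .$$

Linear combinations of sequential operators are sequential.

**Lemma 2.4.** *Let $\nu\ge\sigma^2$ and $\lambda\in(0,1)$. For $\theta\in(0,1)$, apply (5) to the sequence $(\theta^js_j(x))_{j\le n}$ and put $\Lambda x=\sum_j\theta^j\ell_j(x)a_j$. If $\theta$ is close enough to $1$, depending only on $n,\sigma,\lambda$, and if $4\sqrt\eta\le1-\theta$, then:*

(a) $\langle\Delta\Lambda,\Delta x\rangle\ge\max\{\lambda\|\Delta\Lambda\|^2,\ \nu(\Delta\Sigma)^2\}$;

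(b) *$\Lambda$ and $\Sigma$ vanish exactly on $Z$, and for all $j$,*

$$s_j(x)\le\frac{1+\nu}\lambda\Sigma(x),\qquad\langle a_j,\Lambda x\rangle\ge\lambda\sigma^2\Sigma(x),\qquad\|\Lambda x\|\le\sqrt{1+\sigma^2}\,\Sigma(x);$$

(c) *$\Lambda$ and $x\mapsto\Sigma(x)e_*$ are sequential.*

*Proof.* The quadratic form $\|\sum c_ja_j\|^2=\sum c_j^2+\sigma^2(\sum c_j)^2$ is positive definite on $\mathbb R^n$. For $\theta$ close to $1$ we therefore have $\theta^n\ge\lambda$ and

$$\lambda\Big\|\sum\theta^jc_ja_j\Big\|^2\le\sum c_j^2+\sigma^2\Big(\sum c_j\Big)^2\quad\text{for all }c\in\mathbb R^n.$$

Since $\langle\Delta\Lambda,\Delta x\rangle=\sum\Delta\ell_j\,\Delta(\theta^js_j)$, part (a) follows from (6). Part (b) follows from $\theta^js_j\le\varphi=(1+\nu)\Sigma$, from $\langle a_i,a_j\rangle\ge\sigma^2$, and from $\|a_j\|^2=1+\sigma^2$.

For (c), let $x$ be $k$-generic and $j>k$. The vector $a_j-a_k=e_j-e_k$ is orthogonal to $E_{k-1}$, and $b_j-b_k\le2\eta^{k+1}$. By (7),

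$$s_j(x)-s_k(x)\le4\eta^{k+1}\le(1-\theta)|s_k(x)|.$$

If $s_k(x)<0$, this gives $s_j(x)<0$. If $s_k(x)>0$, it gives $\theta s_j(x)\le s_k(x)$. In both cases $\theta^js_j(x)\le\max\{0,\theta^ks_k(x)\}$.

By Lemma 2.3, $\Lambda x$ lies in $E_k$, and $\Lambda x$ and $\Sigma(x)$ are computed from $s_1(x),\dots,s_k(x)$. These numbers depend only on $P_kx$ and $\xi_1,\dots,\xi_k$. □

The next operator makes the residual large far from $Z$. It is needed for nonlinear moduli.

**Lemma 2.5.** *Let $N_0=N$, $\sigma\le1$ and $\beta=1/(N\sigma)$. Put*

$$K=\{x\in E:\ s_j(x)\le0\text{ for }j\le N,\ \ s_j(x)\le\beta\text{ for }j>N\},\qquad D=I-proj_K .$$

*Then $D$ is firmly nonexpansive, vanishes on $Z$, takes values orthogonal to $e_*$, and satisfies*

$$x-Dx+\frac{e_0}{N\sigma^2}\in Z\quad\text{for all }x. \tag{8}$$

*For all sufficiently small $\eta$, it is sequential.*

*Proof.* Only the last claim needs an argument. Let $x$ be $k$-generic. Let $x'$ be its projection onto the polyhedron defined by the first $k$ constraints of $K$. Then $x-x'$ lies in $E_k$ and is a continuous function of $(P_kx,\xi_1,\dots,\xi_k)$. It suffices to show that $x'\in K$.

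Put $c=\sigma^2/(1+k\sigma^2)$. For $j>k$, the vector $v_j=a_j-c(a_1+\dots+a_k)$ is orthogonal to $E_k$ and has norm at most $\sqrt2$. Hence $\langle v_j,x'\rangle=\langle v_j,x\rangle\le2\eta$. Using $kc<1$ and $(1-kc)\sigma=cN\beta$, we get

$$\begin{aligned}s_j(x')&=c\sum_{i\le k}\big(s_i(x')-b_i\big)+b_j+\langle v_j,x'\rangle\\&\le c(k-N)\beta+(1-kc)\sigma+4\eta=\beta-\frac\beta{1+k\sigma^2}+4\eta .\end{aligned}$$

This is at most $\beta$ when $4\eta\le\beta/(1+L\sigma^2)$. □

**Lemma 2.6.** *Fix $\sigma,N,N_0,p$, a radius $\rho\ge4$ and $\delta\in(0,1)$. There is an $M$ such that the following holds for all sufficiently small $\eta$.*

*Let $Z_0$ stand either for $Z$ or for $Z\cap e_*^\perp$. Suppose that one or two sequential operators $A$ are given, each firmly nonexpansive with zero set $Z_0$ for every $\xi$. Let $Q$ be the projection of $\ell^2$ onto the ball of radius $\rho$ about $0$. For a linear isometry $V:E\to\ell^2$, put*

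$$T_A=\tfrac12\big(I+Q(I-2VAV^*)Q\big),\qquad C=\{x\in\ell^2:\ \|x\|\le\rho,\ V^*x\in Z_0\}.$$

(a) *Each $T_A$ is firmly nonexpansive, $Fix(T_A)=C$ and $\operatorname{dist}(0,C)\le1$. For $\|x\|\le2$,*

$$\|x-T_Ax\|=\|AV^*x\|,\qquad\operatorname{dist}(x,C)=\operatorname{dist}(V^*x,Z_0).$$

(b) *For every selection $\Psi$ and every method with $N$ rounds of $p$ queries to the maps $T_A$, there are $\xi$ and $V$ such that, with probability at least $1-\delta$,*

$$\|\hat x-\Psi(C)\|\ge\frac{1-\delta}{\sqrt{1+L\sigma^2}} .$$

*Proof.* (a) The map $S=I-2VAV^*$ is nonexpansive, so $T_A$ is firmly nonexpansive. The set $Fix(S)=\{x:V^*x\in Z_0\}$ contains the unit vector $z_0=Ve_0$. If $x=QSQx$, then $x=QSx$ and

$$\|x-z_0\|^2+\|Sx-x\|^2\le\|Sx-z_0\|^2\le\|x-z_0\|^2.$$

Thus $Sx=x$, and $Fix(T_A)=C$. If $\|x\|\le2$, then $Sx$ and $proj_{Fix(S)}x$ lie within distance $3$ of $z_0$, and hence in the ball of radius $\rho$. The two identities follow.

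(b) Choose $M$ and $\eta$ so that

$$\frac\rho{\sqrt M}\Big(\frac1\sigma+\sigma\sqrt L\Big)\le\frac\delta4,\qquad\frac{2\eta}\sigma\le\frac\delta4,\qquad2MNp\sqrt\eta\le\frac\delta2. \tag{9}$$

A value $T_Ax$ can be computed from $VAV^*Qx$. Replacing $\hat x$ by $Q\hat x$ does not increase the error. We may therefore assume that the method queries $VAV^*$, and that its queries and output have norm at most $\rho$. Put

$$u=e_0+\sigma(e_1+\dots+e_L).$$

This vector is orthogonal to $E_L$, and $\|u\|^2=1+L\sigma^2$.

*Step 1: Many problems with one solution set.* Choose each $\xi_j$ uniformly in $[0,\eta^j]$. Choose $V$ uniformly among the linear isometries from $E$ into $\mathbb R^d\subset\ell^2$. These choices and the seed are independent, and $d$ will be large.

For $1\le i\le M$, let $\Pi_i$ be the orthogonal map of $E$ that exchanges the first block with the $i$-th block and fixes the other basis vectors. Each $V_i=V\Pi_i$ is again uniformly distributed. Since $\Pi_iZ_0=Z_0$, all the $V_i$ define the same set $C$.

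*Step 2: Simulated runs.* For each $i$, run the method with modified answers. In round $k-N_0$, where $N_0<k\le L$, answer a query $\zeta$ by

$$V_i\Phi_k(P_kV_i^*\zeta,\xi_1,\dots,\xi_k).$$

By induction, the queries of that round are functions of the seed, of $V_i|_{E_{k-1}}$ and of $\xi_1,\dots,\xi_{k-1}$. Let $\zeta$ be one of them.

The point $V_i^*\zeta$ does not depend on $\xi_k$, while $b_k$ contains $\xi_k$ as a summand. Conditioning on everything except $\xi_k$ gives

$$\mathbb P\big(|s_k(V_i^*\zeta)|<\eta^{k+1/2}\big)\le2\sqrt\eta .$$

Next, condition on the seed, $\xi$ and $V_i|_{E_{k-1}}$. For a unit vector $v\perp E_{k-1}$, the vector $V_iv$ is then uniform on the unit sphere of a subspace of dimension at least $d-n-2$. Summing over an orthonormal basis of $E_{k-1}^\perp$, we obtain

$$\mathbb E\,\|(I-P_{k-1})V_i^*\zeta\|^2\le\frac{(n+2)\rho^2}{d-n-2}.$$

The output $\hat x_i$ of the simulated run satisfies the same bound with $P_L$ in place of $P_{k-1}$.

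Take $d$ large. By (9), Markov's inequality and a union bound, the following two statements hold for all $i$ with probability at least $1-\delta$:

* for every $k$ and every query $\zeta$ of round $k-N_0$ in run $i$, the point $V_i^*\zeta$ is $k$-generic;
* $|\langle\hat x_i,V_iu\rangle|\le\delta/2$.

By Fubini's theorem, we can fix $\xi$ and $V$ so that this event has probability at least $1-\delta$ over the seed alone. On this event all modified answers are correct, so $\hat x_i$ is the true output for the isometry $V_i$.

*Step 3: Choice of the problem.* The point $z=\Psi(C)$ is now fixed, and $\|z\|\le\rho$. Hence there is an $i$ with

$$\sum_{j=1}^L\langle z,V_ie_j\rangle^2\le\frac{\rho^2}M.$$

The constraint $s_1(V_i^*z)\le0$ gives $\sigma\langle z,V_ie_0\rangle\ge\sigma-2\eta-\rho/\sqrt M$. By (9), it follows that $\langle z,V_iu\rangle\ge1-\delta/2$. On the event above, therefore, $\|z-\hat x_i\|\,\|u\|\ge1-\delta$. The isometry $V_i$ has the required property. □

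In applications of these lemmas, the parameters are chosen in the order $M$, $\theta$, $\eta$. The number $\delta$ is sent to zero at the end.

## 3. Main results

We normalize (1) by $\|G\|\le1$, which can be arranged by rescaling the inner product of $H_2$. We take $0<\mu_i\le\alpha_i$ and put

$$\operatorname{res}(x)=\|x-T_1x\|+\|Gx-T_2Gx\|.$$

For $R>0$ and a modulus $\omega$, let $\mathcal S(R,\omega)$ be the class of such problems with

$$\operatorname{dist}(0,\Gamma)\le R,\qquad\operatorname{dist}(x,\Gamma)\le\omega(\operatorname{res}(x))\quad\text{for }\|x\|\le2R. \tag{10}$$

A method knows $G$ and evaluates $T_1$ and $T_2$.

Throughout, $x^*$ denotes the solution of minimum norm. The estimates for the algorithms hold in all Hilbert spaces, whereas $\mathcal E_N$ refers to $\ell^2$. In the lower bounds we may assume $R=1$, after dilating the space and replacing $\omega(r)$ by $\omega(Rr)/R$.

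The first algorithm is [25, Algorithm 3.2] with $\tau=1/2$ and $\alpha^k=1/(k+1)$. It uses neither $R$ nor $\omega$.

**Algorithm 3.1.** *Put $y^0=0$. For $k\ge0$, compute*

$$x^{k+1}=T_1\Big(\frac k{k+1}y^k\Big),\qquad y^{k+1}=x^{k+1}+\tfrac12G^*(T_2-I)Gx^{k+1}.$$

**Theorem 3.1.** *For $N\ge1$, let $r_N$ be the unique positive root of $Nr^2=R\,\omega(r)$, and put $\varepsilon_N=\min\{R,\sqrt N\,r_N\}$.*

(a) *On $\mathcal S(R,\omega)$, Algorithm 3.1 satisfies $\|y^N-x^*\|\le5\varepsilon_N$.*

(b) *If $\omega(r)\ge48r$ for all $r$, then $\mathcal E_N(\mathcal S(R,\omega))\ge\varepsilon_N/20$, and*

$$\tfrac1{30}\,\varepsilon_N\le\mathcal E_{2N}(\mathcal S(R,\omega))\le5\,\varepsilon_N .$$

*The lower bounds already hold for the problems with $G=I$ and $B_1=B_2=0$, and also for those with $G=I$ and $A_1=A_2=0$.*

*Proof.* (a) Each $T_i$ is a composition of two firmly nonexpansive maps. Hence it is nonexpansive, and

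$$\|T_ix-z\|^2\le\|x-z\|^2-\tfrac12\|x-T_ix\|^2,\qquad z\in Fix(T_i). \tag{11}$$

Put $z^k=\frac k{k+1}y^k$ and $v^k=(I-T_2)Gx^{k+1}$. For $i=2$, (11) gives $\langle v^k,Gx^{k+1}-Gx^*\rangle\ge\frac34\|v^k\|^2$. Consequently,

$$\begin{aligned}\|y^{k+1}-x^*\|^2&\le\|x^{k+1}-x^*\|^2-\tfrac12\|v^k\|^2\\&\le\|z^k-x^*\|^2-\tfrac12\|z^k-x^{k+1}\|^2-\tfrac12\|v^k\|^2 .\end{aligned}$$

Since $I-T_2$ is $2$-Lipschitz, $\operatorname{res}(z^k)\le3\|z^k-x^{k+1}\|+\|v^k\|$. Thus

$$\|y^{k+1}-x^*\|^2\le\|z^k-x^*\|^2-\tfrac1{20}\operatorname{res}(z^k)^2. \tag{12}$$

By Lemma 2.1 and induction, all $y^k$ and $z^k$ lie within distance $\|x^*\|\le R$ of $x^*$. In particular, (10) applies to $z^k$.

Write $\Omega_k=\|y^k-x^*\|^2$ and $t_k=(k+1)\operatorname{res}(z^k)$. By (4), $R\,\omega(r)\le Nr_N^2+Nr_Nr$. For $k<N$, Lemma 2.1 and (12) therefore yield

$$\begin{aligned}(k+1)^2\Omega_{k+1}&\le k^2\Omega_k+2(k+1)Nr_N^2+2Nr_Nt_k-\tfrac1{20}t_k^2\\&\le k^2\Omega_k+22N^2r_N^2 .\end{aligned}$$

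Summation gives $\Omega_N\le22Nr_N^2$. Together with $\Omega_N\le R^2$, this proves (a).

(b) Let $R=1$. Take $N_0=N$ and $\sigma=13/(Nr_N)$. Since $Nr_N=\omega(r_N)/r_N\ge48$, we have $\sigma\le1$. Let $\Lambda$ be given by Lemma 2.4 with $\nu=1$ and $\lambda=1/2$, and let $D$ be given by Lemma 2.5. With $w(x)=\langle x,e_*\rangle$, define the sequential operators

$$A_\pm x=\tfrac15\big(\Lambda x+Dx+(w(x)\pm\Sigma(x))e_*\big).$$

By Lemma 2.4(a), $\langle\Delta\Lambda,\Delta x\rangle\ge\frac14\|\Delta\Lambda\|^2+\frac12(\Delta\Sigma)^2$. Also,

$$(\Delta w\pm\Delta\Sigma)\Delta w\ge\tfrac12(\Delta w\pm\Delta\Sigma)^2-\tfrac12(\Delta\Sigma)^2 .$$

Since $\|a+b\|^2\le5(\frac14\|a\|^2+\|b\|^2)$, it follows that

$$5\langle\Delta A_\pm,\Delta x\rangle\ge\tfrac14\|\Delta\Lambda\|^2+\|\Delta D\|^2+\tfrac12(\Delta w\pm\Delta\Sigma)^2\ge5\|\Delta A_\pm\|^2 .$$

So $A_\pm$ are firmly nonexpansive. For $z\in Z$ we have

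$$\langle\Lambda x+Dx,x-z\rangle\ge\Sigma(x)^2+\|Dx\|^2. \tag{13}$$

This shows that both operators have the zero set $Z_0=Z\cap e_*^\perp$.

To verify the error bound, put $r=\|A_+x\|+\|A_-x\|$ and $g=\operatorname{dist}(x,Z_0)$. The difference and the sum of $A_\pm x$ give

$$\Sigma(x)\le\tfrac52r,\qquad|w(x)|\le\|\Lambda x+Dx+w(x)e_*\|\le\tfrac52r .$$

By Lemma 2.4(b), $x+4\sigma^{-1}\Sigma(x)e_0\in Z$. Hence $g\le13r/\sigma$. Taking $z=proj_{Z_0}x$ in (13) and using (8), we also get

$$\tfrac52rg\ge\|Dx+w(x)e_*\|^2\ge\max\Big\{0,\ g-\frac1{N\sigma^2}\Big\}^2 .$$

If $g>2/(N\sigma^2)$, this yields $g\le10r\le\omega(r)$. Otherwise, by the choice of $\sigma$ and (4),

$$g\le\min\Big\{\frac{13r}\sigma,\frac2{N\sigma^2}\Big\}\le\omega(r_N)\min\Big\{\frac r{r_N},1\Big\}\le\omega(r).$$

Apply Lemma 2.6, and set $T_1=T_{A_+}$, $T_2=T_{A_-}$ and $G=I$. These maps arise from a problem (1) with $\mu_i=\alpha_i=1$ in two ways. We may take $B_i=0$ and $A_i=I-T_i$, or we may take $A_i=0$ and $J_1^{B_i}=T_i$. Lemma 2.6(a) gives (10). Since $L=2N$, Lemma 2.6(b) gives

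$$\mathcal E_N\ge\Big(1+\frac{338}{Nr_N^2}\Big)^{-1/2}\ge\frac{\varepsilon_N}{20}.$$

Finally, $r_N$ decreases with $N$, so $Nr_N=\omega(r_N)/r_N$ is nondecreasing. Hence $\varepsilon_{2N}\ge\varepsilon_N/\sqrt2$. Computing $y^N$ takes $2N$ rounds, and the two-sided estimate follows. □

We now turn to a single resolvent. Let $\mathcal F(R,\omega)$ be the class of firmly nonexpansive maps $T$ that satisfy (10) with $\Gamma=Fix(T)$ and $\operatorname{res}(x)=\|x-Tx\|$. We write $S=2T-I$.

**Algorithm 3.2.** *Put $x^0=0$ and $x^k=\frac k{k+1}Sx^{k-1}$ for $k\ge1$.*

**Theorem 3.2.** *For $N\ge1$, put $\varepsilon'_N=\min\{R,\sqrt{R\,\omega(R/N)}\}$. On $\mathcal F(R,\omega)$, Algorithm 3.2 satisfies $\|x^N-x^*\|\le\sqrt2\,\varepsilon_N'$. If $\omega(r)\ge48r$ for all $r$, then*

$$\tfrac1{10}\,\varepsilon'_N\le\mathcal E_N(\mathcal F(R,\omega))\le\sqrt2\,\varepsilon'_N .$$

*Proof.* Put $\Omega_k=\|x^k-x^*\|^2$ and $\Omega_{-1}=0$. Lemma 2.1 gives $\Omega_k\le R^2$, and Lemma 2.2 gives $\operatorname{res}(x^k)\le R/(k+1)$. For $0\le k\le N$, Lemma 2.1 then yields

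$$(k+1)^2\Omega_k-k^2\Omega_{k-1}\le2(k+1)R\,\omega\Big(\frac R{k+1}\Big)\le2(N+1)R\,\omega\Big(\frac R{N+1}\Big).$$

Summation proves the upper bound.

For the lower bound, let $R=1$, $N_0=N$ and $\sigma^2=48/(N\omega(1/N))\le1$. Take $\Lambda$ with $\nu=1$ and $\lambda=1/2$, and put $A=\frac13(\Lambda+D)$. This operator is sequential. It is firmly nonexpansive, because

$$3\langle\Delta A,\Delta x\rangle\ge\tfrac12\|\Delta\Lambda\|^2+\|\Delta D\|^2\ge3\|\Delta A\|^2 .$$

Put $r=\|Ax\|$ and $g=\operatorname{dist}(x,Z)$. By (13), Lemma 2.4(b) and (8),

$$3rg\ge\frac{\sigma^2g^2}{16}+\max\Big\{0,\ g-\frac1{N\sigma^2}\Big\}^2 .$$

In particular, the zero set of $A$ is $Z$. If $g>2/(N\sigma^2)$, then $g\le12r\le\omega(r)$. Otherwise,

$$g\le\min\Big\{\frac{48r}{\sigma^2},\frac2{N\sigma^2}\Big\}\le\omega(1/N)\min\{Nr,1\}\le\omega(r).$$

Lemma 2.6 now gives $\mathcal E_N\ge(1+96/\omega(1/N))^{-1/2}\ge\varepsilon_N'/10$. □

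For the linear modulus $\omega(r)=\kappa r$, denote the class by $\mathcal F_\kappa(R)$. A slightly stronger anchor attains the exact asymptotic constant for all $\kappa>1$ at once.

**Algorithm 3.3.** *Let $h_k=1+\frac12+\dots+\frac1k$. Put $x^0=0$ and*

$$x^k=\frac{k\,h_k}{(k+1)h_{k+1}}\,Sx^{k-1},\qquad k\ge1 .$$

**Theorem 3.3.** *Let $\kappa>1$. There is a constant $C_\kappa$ such that, for all $N\ge1$,*

$$\frac{\kappa-1}{N+\kappa-1}\le\frac{\mathcal E_N(\mathcal F_\kappa(R))^2}{R^2}\le\frac1{N+1}\Big(\kappa-1+\frac{C_\kappa}{\log(N+2)}\Big).$$

*Algorithm 3.3 achieves the upper bound for the minimum norm solution. In particular, $\mathcal E_N(\mathcal F_\kappa(R))\sim R\sqrt{(\kappa-1)/N}$ as $N\to\infty$.*

*Proof. Upper bound.* The case $x^*=0$ is trivial, so we rescale to $\|x^*\|=1$. By Lemma 2.1, $\|x^k\|\le2$. All implied constants below depend only on $\kappa$.

Put $h_0=0$ and $W_k=(k+1)h_{k+1}$. For $k\ge1$,

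$$W_k-W_{k-1}=h_k+1,\qquad q_k:=\frac{W_k}{W_{k-1}}=1+\frac1k+\frac1{W_{k-1}},\qquad q_kx^k=Sx^{k-1}.$$

Set $\Theta_0=0$, $t_0=1$ and $c_0=1$. For $k\ge1$, set

$$\Theta_k=W_{k-1}W_k\|x^k-x^{k-1}\|^2,\qquad t_k=1-q_k\|x^k\|^2,$$

$$c_k=W_{k-1}W_k(q_k-q_{k+1})=h_kh_{k+1}+h_k+1 .$$

Nonexpansiveness gives $\|q_{k+1}x^{k+1}-q_kx^k\|\le\|x^k-x^{k-1}\|$. Apply the identity

$$\|ax-by\|^2=ab\|x-y\|^2+(a-b)\big(a\|x\|^2-b\|y\|^2\big)$$

and multiply by $W_{k-1}W_k$. The result is $\Theta_{k+1}\le\Theta_k+c_k(t_k-t_{k+1})$, which also holds, with equality, for $k=0$. Summation by parts gives

$$\Theta_k\le1+\sum_{j=1}^{k-1}(c_j-c_{j-1})t_j-c_{k-1}t_k. \tag{14}$$

Next,

$$W_k(Sx^k-x^k)=W_k(x^{k+1}-x^k)+(h_{k+1}+1)x^{k+1},$$

and the error bound reads $2\operatorname{dist}(x^k,Fix(T))\le\kappa\|x^k-Sx^k\|$. Put $\Omega_k=\|x^k-x^*\|^2$. Lemma 2.1 with $\alpha=(h_k+1)/W_k$ gives

$$W_k^2\Omega_k-W_{k-1}^2\Omega_{k-1}\le\kappa(h_k+1)\Big(\sqrt{\Theta_{k+1}}+(h_{k+1}+1)\|x^{k+1}\|\Big)-(h_k+1)^2. \tag{15}$$

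We use (14) and (15) twice. Since $|t_k|\le11$ and $c_k$ increases, (14) first gives $\Theta_k=O(h_k^2)$. The right side of (15) is then $O(h_k^2)$, so $\Omega_k=O(1/k)$.

It follows that $\|x^k\|=1+O(k^{-1/2})$ and $t_k=O(k^{-1/2})$. Since $c_j-c_{j-1}=O(h_j/j)$, (14) now gives $\Theta_k=O(1)$. The right side of (15) is therefore at most $(\kappa-1)h_k^2+O(h_k)$. Hence

$$W_N^2\Omega_N\le(\kappa-1)Nh_N^2+O(Nh_N),$$

and division by $W_N^2$ proves the upper bound.

*Lower bound.* Let $R=1$. Fix $\lambda\in(0,1)$ with $\lambda^4\kappa>1$. Take

$$N_0=0,\qquad\nu=\sigma^2=\frac1{\lambda^4\kappa-1},\qquad A=\lambda\Lambda .$$

By Lemma 2.4, $A$ is sequential and firmly nonexpansive, with zero set $Z$. Recall that $\varphi=(1+\sigma^2)\Sigma$, and note that $\kappa\sigma^2=\lambda^{-4}(1+\sigma^2)$. Lemma 2.4(b) gives $\|Ax\|\le\varphi(x)$ and

$$s_j(x-\kappa Ax)\le(\lambda^{-1}-\lambda^{-2})\varphi(x)\le-(1-\lambda)\varphi(x)\quad\text{for all }j. \tag{16}$$

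Thus $x-\kappa Ax\in Z$, so $\operatorname{dist}(x,Z)\le\kappa\|Ax\|$. By Lemma 2.6, $\mathcal E_N\ge(1+N\sigma^2)^{-1/2}$. Letting $\lambda\uparrow1$ completes the proof. □

Let $\mathcal R(R)$ be the class of nonexpansive retractions $S$ with $\operatorname{dist}(0,Fix(S))\le R$. One evaluation of such a map produces an exact solution, so any further work is spent on selection alone.

**Theorem 3.4.** *For every $N\ge1$,*

$$\mathcal E_N(\mathcal R(R))=\frac R{\sqrt{N+1}} .$$

*This value is attained by Algorithm 3.2 and the minimum norm selection.*

*Proof.* We have $(k+1)(x^k-x^*)=k(Sx^{k-1}-x^*)-x^*$. Since $Sx^{k-1}\in Fix(S)$, we also have $\langle x^*,Sx^{k-1}-x^*\rangle\ge0$. Hence

$$(k+1)^2\|x^k-x^*\|^2\le k^2\|x^{k-1}-x^*\|^2+R^2 ,$$

and summation gives $\|x^N-x^*\|^2\le R^2/(N+1)$.

For the lower bound, use the operator $A$ of the preceding proof with $\kappa=2$. In Lemma 2.6, choose $\rho\ge\max\{4,2\sigma/(1-\lambda)\}$. We claim that $2T_A-I=Q(I-2VAV^*)Q$ maps $\ell^2$ into $C$.

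Let $\|x\|\le\rho$, $y=x-2VAV^*x$ and $\varphi=\varphi(V^*x)$. Then $\|y\|\le\rho+2\varphi$. Hence $Qy=cy$, where $0<c\le1$ and $c^{-1}-1\le2\varphi/\rho$. By (16) and $b_j\le\sigma$,

$$s_j(V^*Qy)=c\big(s_j(V^*y)+(c^{-1}-1)b_j\big)\le c\,\varphi\Big(\frac{2\sigma}\rho-(1-\lambda)\Big)\le0 .$$

This proves the claim, so $2T_A-I\in\mathcal R(1)$. Evaluating this map is equivalent to evaluating $T_A$. Lemma 2.6 gives $\mathcal E_N\ge(1+N\sigma^2)^{-1/2}$, and $\sigma\to1$ as $\lambda\uparrow1$. □

The hard problems above depend on $N$. For the minimum norm solution this dependence can be removed.

**Theorem 3.5.** *Let $\kappa>1$, $R>0$ and $\delta\in(0,1)$. Consider a method in $\ell^2$ that runs indefinitely, makes finitely many queries in each round, and returns $\hat x^N$ after round $N$. There is a $T\in\mathcal F_\kappa(R)$ such that, with probability at least $1-\delta$,*

$$\|\hat x^N-x^*\|\ge(1-\delta)R\sqrt{\frac{\kappa-1}{N+\kappa-1}}\qquad\text{for all }N\ge1 .$$

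*If $\kappa=2$, then $T$ can be chosen so that $2T-I$ is a nonexpansive retraction.*

*Proof.* Let $E$ now have an infinite orthonormal basis $e_0,e_1,\dots$. For a small $\eta>0$ and $j\ge1$, put

$$\nu=\sigma^2=\frac1{\kappa-1},\qquad a_j=e_j-\sigma e_0,\qquad s_j(x)=\langle a_j,x\rangle+\sigma+\eta2^{-j}.$$

Apply (5) to $(s_j(x))$ and define $Ax=\sum_j\ell_j(x)a_j$. By (6), $A$ is firmly nonexpansive. Its zero set is $Z=\{x:s_j(x)\le0\text{ for all }j\}$. Moreover $x-\kappa Ax\in Z$ for all $x$, since

$$s_j(x-\kappa Ax)\le\varphi(x)-\kappa\sigma^2\Sigma(x)=0 .$$

All constraints are active at

$$z^*=e_0-\eta\sum_j2^{-j}e_j=(1-\sigma\eta)e_0-\eta\sum_j2^{-j}a_j .$$

Every $z\in Z$ therefore satisfies $\langle a_j,z-z^*\rangle\le0$. Letting $j\to\infty$ gives $\langle e_0,z-z^*\rangle\ge0$. For $\sigma\eta\le1$, it follows that $z^*=proj_Z(0)$. By dilation we may assume $R=\|z^*\|=\sqrt{1+\eta^2/3}$.

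The $a_j$ span a dense subspace of $E$. Let $v_1,v_2,\dots$ be their Gram–Schmidt orthonormalization, and let $P_k$ project onto $\operatorname{span}\{v_1,\dots,v_k\}$. Put

$$\gamma_k=\eta\,2^{-k-2}(1+k\sigma^2)^{-1/2}.$$

Suppose that $\|x-P_{k-1}x\|\le\gamma_k$. For $j>k$, the vector $e_j-e_k$ is orthogonal to $a_1,\dots,a_{k-1}$. Hence $s_j\le s_k$ both at $x$ and at $P_kx$. Lemma 2.3 then gives

$$Ax=P_kAP_kx. \tag{17}$$

We construct an isometry $V:E\to\ell^2$ by choosing each $Vv_k$ among the coordinate vectors. Simulate the method by answering a query $\zeta$ of round $k$ with $\zeta-VP_kAP_kV^*\zeta$. This requires only $Vv_1,\dots,Vv_k$.

Let $X_k$ be the finite random set consisting of the queries of rounds $1,\dots,k$ and the outputs $\hat x^1,\dots,\hat x^{k-1}$. It is defined before $Vv_k$ is chosen. The coordinates of every element of $\ell^2$ tend to zero. Hence we can take for $Vv_k$ an unused coordinate vector with

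$$\mathbb P\Big(\max_{\zeta\in X_k}|\langle\zeta,Vv_k\rangle|>2^{-k}\gamma_k\Big)\le2^{-k}\delta .$$

The sets $X_k$ increase and the numbers $\gamma_k$ decrease. With probability at least $1-\delta$, therefore,

$$\|(I-P_{k-1})V^*\zeta\|\le\gamma_k\quad\text{for all }k\text{ and all }\zeta\in X_k .$$

By (17), the simulation is then the true run for $T=I-VAV^*$. This map belongs to $\mathcal F_\kappa(R)$ and has $x^*=Vz^*$. For $\kappa=2$, the map $2T-I$ is a nonexpansive retraction.

Finally, $u_N=e_0+\sigma(e_1+\dots+e_N)$ is orthogonal to $a_1,\dots,a_N$, and $\langle z^*,u_N\rangle\ge1-\sigma\eta$. On the same event, for all $N$,

$$\|\hat x^N-x^*\|\ge\frac{1-\sigma\eta}{\|u_N\|}-\gamma_{N+1}\ge\frac{1-\sigma\eta-\eta}{\sqrt{1+N\sigma^2}} .$$

For small $\eta$ this is the asserted bound. □

**Remark 3.1.** For fixed $\gamma,f,F$, the limit of (3) is a selection. So is the point nearest to a fixed anchor, which is the limit of hybrid and shrinking projection methods. The lower bounds of Theorems 3.1–3.4 thus apply to all these schemes and to their inertial and self-adaptive variants, provided they access the problem as in Definition 2.1.

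**Remark 3.2.** For the Hölder modulus $\omega(r)=48(r^q+r)$ with $0<q\le1$, the optimal error has order $N^{-q/(4-2q)}$ for the split problem and $N^{-q/2}$ for a single resolvent. The number $48$ has not been optimized, but some lower restriction on $\omega$ is necessary. If $\omega(r)=r$, firm nonexpansiveness forces $T0=x^*$ for every $T\in\mathcal F(R,\omega)$.

**Remark 3.3.** We make no claim of optimality in a fixed finite dimension. The lower bounds also do not apply to the subclass of split feasibility problems, where $T_1$ and $T_2$ are metric projections. There, accelerated dual methods approach the minimum norm solution at the rate $O(1/N)$ under a constraint qualification [4].

## REFERENCES

[1] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G.I. Shamir, *Reproducibility in optimization: theoretical framework and limits*, Adv. Neural Inf. Process. Syst., **35** (2022).

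[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] H.H. Bauschke, D. Noll and H.M. Phan, *Linear and strong convergence of algorithms involving averaged nonexpansive operators*, J. Math. Anal. Appl., **421** (2015), 1–20.

[4] A. Beck and M. Teboulle, *A fast dual proximal gradient algorithm for convex minimization and applications*, Oper. Res. Lett., **42** (2014), 1–6.

[5] J.M. Borwein, G. Li and M.K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim., **27** (2017), 1–33.

[6] C. Byrne, Y. Censor, A. Gibali and S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal., **13** (2012), 759–775.

[7] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., **184** (2020), 71–120.

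[8] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[9] Y. Censor, A. Gibali and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms, **59** (2012), 301–323.

[10] N. Dumitru and L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, arXiv:2611.27798 (2026).

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[12] U. Jang and E.K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947 (2026).

[13] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., **190** (2021), 57–87.

[14] U. Kohlenbach, G. López-Acedo and A. Nicolae, *Moduli of regularity and rates of convergence for Fejér monotone sequences*, Israel J. Math., **232** (2019), 261–297.

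[15] U. Kohlenbach and P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, arXiv:2102.03981 (2021).

[16] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15** (2021), 405–418.

[17] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl., **150** (2011), 275–283.

[18] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, **10** (1994), 451–463.

[19] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci., **11** (2015), no. 4.

[21] C.H.J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv preprint (2015).

[22] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, PMLR **162** (2022).

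[23] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58** (1992), 486–491.

[24] H. Zhang, L. Chen, J. Xu and J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, Adv. Neural Inf. Process. Syst., **37** (2024).

[25] X. Zhao, J.C. Yao and Y. Yao, *A proximal algorithm for solving split monotone variational inclusions*, U.P.B. Sci. Bull., Series A, **82** (2020), no. 3, 43–52.
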